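Claude

*Autonomous unpublished manuscript*

Note

# Downgrading min-max spanning tree problem for all budgets under linear cost functions

**Abstract.** In the downgrading min-max spanning tree (MMST) problem, the edge weights of a graph with $m$ edges are raised, within given limits and a given budget, to make the weight of the MMST as large as possible. We ask how many linear pieces the optimal value has as a function of the budget when the costs are linear. For integer data bounded by $C$ there are $O(m^{3/2}\log(mC))$ pieces, and a Monte Carlo algorithm finds them all with $O(m^{3/2}\log^4(mC))$ arithmetic operations. Some instances with polynomially bounded data have $\Omega(m^{3/2})$ pieces, so the exponent $3/2$ is exact for such data. The dependence on $C$ cannot be removed: with integers of $O(m)$ bits there can be $\Omega(m^{5/3})$ pieces.

*Keywords:* Downgrading problems; Min-max spanning tree; Parametric minimum cut

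## 1. Introduction

In a network modification problem, a budget is spent on changing weights before a classical optimization problem is solved on the network. The modification is called upgrading if it is meant to improve the optimal value, and downgrading if it is meant to worsen it. The second version measures how vulnerable a network is. Since the budget of an attacker is seldom known, one would like to have the optimal value as a function of the budget. We call this function the *budget curve*. This paper studies its size for the min-max spanning tree (MMST).

Both versions have been considered for several classical problems. Fulkerson and Harding [1] studied the lengthening of shortest paths, and Gassner [2] studied up- and downgrading the 1-center. Frederickson and Solis-Oba [3] computed the whole budget curve for downgrading the min-sum spanning tree under linear costs. Burkard et al. [4] gave a general framework for upgrading bottleneck problems.

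Let $G=(V,E)$ be a connected loopless graph with $n\ge 3$ vertices, $m$ edges and edge weights $w_e$. The weight of a spanning tree is the largest weight of its edges, and an MMST is a spanning tree of least weight. Camerini [5] showed how to find one in linear time.

Sepasian and Monabbati [6] solved the upgrading MMST problem by reducing it to a parametric min-sum spanning tree problem. (The letters $m$ and $n$ are interchanged there.) For linear costs and zero lower limits on the weights, their reduction and a theorem of Dey [7] give a budget curve with $O(mn^{1/3})=O(m^{4/3})$ pieces; see Remark 1. They also remark that downgrading can be treated similarly.

Downgrading, however, leads to global minimum cuts. Unlike a minimum spanning tree, a minimum cut is not determined by the order of the edge values. Aissi et al. [8] gave a strongly polynomial bound on the number of breakpoints of a minimum cut whose capacities are affine in a parameter. Karger [9] improved it to $O(n^3)$ for nonnegative coefficients, and Aissi et al. [10] showed how to find the next breakpoint quickly. In the downgrading problem the capacities are affine only on each of $O(m)$ intervals, so [9] gives $O(mn^3)$ pieces. For integer data bounded by $C$, the $O(n^2)$ bound on the number of near-minimum cuts [11] gives $O(n^2(m+\log C))$. We know of no earlier work on the size of the downgrading curve itself.

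In this paper we ask whether that curve is as simple as the upgrading curve, and show that it is not. For linear costs and integer data bounded by $C$, we prove the following.

- The curve has $O(m^{3/2}\log(mC))$ pieces, and a Monte Carlo algorithm computes it with $O(m^{3/2}\log^4(mC))$ arithmetic operations.
- It can have $\Omega(m^{3/2})$ pieces with $C=m^{O(1)}$.
- It can have $\Omega(m^{5/3})$ pieces with $C=2^{O(m)}$.

The upper bound uses two known ideas. The first is that near-minimum cuts have a circular structure, which goes back to Benczúr [12]. Recently, Gholami and Hajiaghayi [13] showed that a constant number of circular orders display all cuts that are close enough to the minimum. Our Lemma 3 is a randomized form of this fact, proved here for completeness with Karger's tree packing argument [11] and a Christofides-type parity correction. The second idea is the slab partition of Overmars and Yap [14], along which we merge lower envelopes as in a kinetic tournament [15].

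The rest of this section states the model. Section 2 contains the upper bound and the algorithm. Sections 3 and 4 contain the lower bounds.

Each edge $e$ has a weight $w_e$, an upper limit $\bar w_e$ and a price $c_e$ per unit of increase. These are integers with $0\le w_e\le\bar w_e\le C$ and $1\le c_e\le C$. Let $\mathcal T$ be the set of spanning trees of $G$. For a real budget $B\ge0$, the downgrading MMST problem is

$$
\begin{aligned}
\nu^*(B)=\max_{\tilde w\in\mathbb R^E}\quad&\min_{T\in\mathcal T}\ \max_{e\in T}\tilde w_e\\
\text{s.t.}\quad&\sum_{e\in E}c_e(\tilde w_e-w_e)\le B,\\
&w_e\le\tilde w_e\le\bar w_e,\qquad\forall e\in E .
\end{aligned}\tag{1}
$$

The budget curve is the function $B\mapsto\nu^*(B)$. We write $x^+=\max\{x,0\}$.

## 2. Downgrading MMST problem under bounded integer data

Let $\underline\nu$ and $\bar\nu$ be the weights of an MMST with respect to $w$ and $\bar w$. The optimal value always lies between them, so we assume $\underline\nu<\bar\nu$. As in [6], we first ask what it costs to reach a given level $\nu$. Give each edge the capacity

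$$
\lambda_e(\nu)=\begin{cases}0&\text{if }\nu\le w_e,\\ c_e(\nu-w_e)&\text{if }w_e<\nu\le\bar w_e,\\ mC^2+1&\text{if }\nu>\bar w_e.\end{cases}\tag{2}
$$

For $\emptyset\ne S\subsetneq V$, the cut $\delta(S)$ is the set of edges with exactly one end in $S$. Let $U(\nu)$ be the minimum capacity of a cut at level $\nu$.

**Lemma 1.** *On $[\underline\nu,\bar\nu]$ the function $U$ is left-continuous and strictly increasing, with $U(\underline\nu)=0$ and $U(\bar\nu)\le mC^2$. Moreover,*
$$\nu^*(B)=\max\{\nu\in[\underline\nu,\bar\nu]:U(\nu)\le B\}.$$
*An optimal solution of (1) takes a minimum cut at level $\nu^*(B)$ and raises its lighter edges to that level.*

**Proof.** The MMST has weight at least $\nu$ exactly when the edges lighter than $\nu$ do not connect $G$, that is, when some cut has only edges of weight at least $\nu$. This gives $U(\underline\nu)=0$. For $\nu\le\bar\nu$, some cut has $\bar w_e\ge\nu$ on all its edges, so $U(\nu)\le mC^2$. A minimum cut therefore avoids the third case of (2), and $U(\nu)$ is the least cost of reaching level $\nu$.

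Every cut has an edge with $w_e\le\underline\nu$. Hence a minimum cut at a level in $(\underline\nu,\bar\nu]$ is strictly cheaper at every lower level. Left-continuity is inherited from (2). $\square$

Thus the budget curve is the mirror image of the graph of $U$, with a horizontal piece for each jump and a final horizontal ray. If $U$ has $N$ linear pieces on $(\underline\nu,\bar\nu]$, then the curve has between $N$ and $2N+1$ pieces.

We call $w_e$ and $\bar w_e$ the *thresholds* of $e$. In this section, intervals of levels are open on the left and closed on the right. Between consecutive thresholds every cut capacity is affine, so $U$ is concave. On such an interval, a cut that is minimum at an interior point of a linear piece of $U$ is minimum on the whole piece.

We next group the levels so that the minimum cuts of each group are nearly minimum for one fixed capacity vector.

**Lemma 2.** *The interval $(\underline\nu,\bar\nu]$ can be divided into one interval on which $U$ is affine and $O(\log(mC))$ further intervals, called phases, with the following property. For a phase $(y,y']$, the right limits $a_e=\lambda_e(y+)$ have minimum cut value $u>0$. Every cut that is minimum at some level of the phase has $a$-capacity at most $6u/5$.*

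**Proof.** On $(\underline\nu,\underline\nu+1]$ each cut has capacity $A+b(\nu-\underline\nu)$ with integers $A\ge 0$ and $0\le b\le mC$. The cut with lexicographically smallest $(A,b)$ is therefore minimum up to $y_1=\underline\nu+1/(mC)$. This is the first interval. Every cut has an edge with $w_e\le\underline\nu$, so $U(y_1)\ge1/(mC)$.

While $y_s<\bar\nu$, put $u_s=U(y_s+)$ and
$$y_{s+1}=\max\{\nu\le\bar\nu:U(\nu)\le 6u_s/5\}.$$
Then $y_{s+1}>y_s$. The capacities are non-decreasing, so $(y_s,y_{s+1}]$ has the stated property. If $y_{s+1}<\bar\nu$, then $u_{s+1}\ge6u_s/5$. All the $u_s$ lie in $[1/(mC),mC^2]$, which bounds the number of phases. $\square$

An order $v_1,\dots,v_n$ of $V$ *displays* the cuts $\delta(\{v_{i+1},\dots,v_j\})$ with $1\le i<j\le n$.

A *tree packing* assigns nonnegative weights to spanning trees so that the total weight of the trees containing an edge is at most its capacity. By the theorem of Tutte and Nash-Williams, a graph with minimum cut value $u$ has a packing of total weight at least $u/2$. For fixed $\varepsilon>0$, a packing of at least $1-\varepsilon$ times the maximum weight can be computed in implicit form, and a tree sampled from it, in $O(m\log^3n)$ time [16]. See [17, Sections 2 and 3] for both facts.

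**Lemma 3.** *Let $a\ge0$ be capacities with minimum cut value $u>0$. Given $a$ and $u$, one can draw in $O(m\log^3n)$ time a random order of $V$ that displays each fixed cut of capacity at most $6u/5$ with probability at least $1/70$.*

**Proof.** Take a packing of total weight at least $12u/25$, and draw a tree $T$ with probability proportional to its weight. Independently, form $R\subseteq E$ by including the edges independently with probabilities $p_e=\min\{1/2,a_e/(2u)\}$.

For $f\in T$, let $Q_f$ be the fundamental cut of $f$. Let $G'$ be the multigraph obtained from $R$ by adding one copy of each $f\in T$ with $|R\cap Q_f|$ odd, and two copies of every other $f\in T$. Then $G'$ is connected and meets every fundamental cut in an even number of edges. The fundamental cuts generate all cuts by symmetric differences, so $G'$ is Eulerian. Order the vertices by their first visits on an Euler tour. Once $T$ is known, these steps take linear time.

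If $G'$ has exactly two edges in a cut, then the tour enters the side not containing $v_1$ only once, and the order displays that cut. It remains to bound the probability of this event for a fixed cut $Q$ with $a(Q)\le6u/5$.

The number $|T\cap Q|$ is at least $1$ and has expectation at most $5/2$. It is therefore at most $2$ with probability at least $1/4$. Fix such a tree. By the union bound, $R\cap Q=\emptyset$ with probability at least $2/5$. If $T\cap Q=\{f\}$, then $Q=Q_f$, and this event leaves exactly two copies of $f$ in the cut.

If $T\cap Q=\{f,g\}$, then $Q=Q_f\triangle Q_g$. The set $A=Q_f\cap Q_g$ is disjoint from $Q$, and
$$2a(A)=a(Q_f)+a(Q_g)-a(Q)\ge 4u/5 .$$
Independently of $R\cap Q$, the number $|R\cap A|$ is odd with probability
$$\tfrac12\Big(1-\prod_{e\in A}(1-2p_e)\Big)\ge\tfrac12\big(1-\exp(-2/5)\big)>\tfrac17 .$$
If it is odd and $R\cap Q=\emptyset$, then $G'$ meets $Q$ in one copy of $f$ and one copy of $g$. In both cases the overall probability is at least $\frac14\cdot\frac25\cdot\frac17=\frac1{70}$. $\square$

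An order displays about $n^2/2$ cuts, and a cut may become minimum again after any threshold. The next lemma shows that, on average, a threshold accounts for only $O(\sqrt m\log m)$ additional pieces.

**Lemma 4.** *Fix an order of $V$, and let $F(\nu)$ be the least capacity of a displayed cut at level $\nu$. Let $Y$ be an interval with $b$ thresholds in its interior, counted with multiplicity. After subdivision at these thresholds, $F$ has $O(\sqrt m\,(n+b\log m))$ linear pieces on $Y$. The pieces, each with a cut attaining it, can be computed with $O(m^{3/2}\log^2m)$ operations.*

**Proof.** For $1\le i\le n$, let $\chi_e(i)=1$ if exactly one end of $e$ is among $v_1,\dots,v_i$, and let $\chi_e(i)=0$ otherwise. A pair $(i,j)$ with $i\ne j$ represents the displayed cut $\{e:\chi_e(i)\ne\chi_e(j)\}$. We call $i$ its row and $j$ its column. The function $\chi_e$ changes value in at most two of the gaps between consecutive indices. Call these gaps the *switches* of $e$.

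Let $P$ be a nonempty family of pairs. An edge is *active* in $P$ if it belongs to some but not all cuts of $P$. Define
$$F_P(\nu)=\min_{(i,j)\in P}\ \sum_{\substack{e\text{ active in }P\\ \chi_e(i)\ne\chi_e(j)}}\lambda_e(\nu).$$
Let $b(P)$ be the number of thresholds of active edges in the interior of $Y$. Let $N(P)$ be the number of pieces of $F_P$ on $Y$ after subdivision at those thresholds. For a single pair, $N(P)=1$. For the family of all pairs, every edge is active because $n\ge3$, and so $F_P=F$. We decompose this family by two rules.

*Union rule.* If $P=P_1\cup P_2$, then
$$F_P=\min\{F_{P_1}+h_1,\ F_{P_2}+h_2\},$$
where $h_l$ is the sum of $\lambda_e$ over the edges that are active in $P$ and lie in every cut of $P_l$. Subdivide $Y$ at the thresholds counted by $b(P)$. On each part, $h_l$ is affine and $F_{P_l}$ is concave. Over all parts, $F_{P_l}+h_l$ has at most $N(P_l)+b(P)$ pieces. A concave piecewise linear function is the minimum of the lines through its pieces. So the minimum of two such functions has at most as many pieces as the two together. Hence
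$$N(P)\le N(P_1)+N(P_2)+2b(P).\tag{3}$$

*Product rule.* Let $P=I\times J$ with $I\cap J=\emptyset$, and suppose that no $\chi_e$ is non-constant on both $I$ and $J$. Choose $i_0\in I$ and $j_0\in J$, and put $P_1=I\times\{j_0\}$ and $P_2=\{i_0\}\times J$. Each edge active in $P$ is active in exactly one of $P_1,P_2$. Accordingly, its membership in a cut of $P$ depends only on the row or only on the column. Hence $F_P=F_{P_1}+F_{P_2}$, and (3) holds again.

*The decomposition.* Let $\mu=\lceil\sqrt m\rceil$. Divide $\{1,\dots,n\}$ from left to right into intervals, called *slabs*. Make each slab as long as possible subject to having at most $\mu$ indices and at most $\mu$ switches, counted over all edges, in its interior gaps. A slab other than the last either has $\mu$ indices, or has more than $\mu$ switches in its interior gaps and the following gap together. So there are at most $n/\mu+2m/\mu+1=O(\sqrt m)$ slabs.

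For a slab $I$, at most $\mu$ of the functions $\chi_e$ are non-constant on $I$. Cut $\{1,\dots,n\}$ at all switches of these edges and at all gaps next to an index of $I$. This gives $O(\sqrt m)$ intervals, the *cells* of $I$. Each cell is a single index of $I$ or is disjoint from $I$. No $\chi_e$ is non-constant on both $I$ and one of its cells.

Starting from all pairs, build a binary tree of families in four stages. Pairs $(i,i)$ and empty families are omitted throughout.

1. Halve the list of slabs repeatedly, by the union rule, until the rows form one slab $I$.
2. Halve the list of cells of $I$ repeatedly, until the columns form one cell $J$.
3. If $J\cap I=\emptyset$, use the product rule to replace $I\times J$ by a one-column family and a one-row family. Otherwise the family already has one column.
4. Halve each one-column or one-row family repeatedly, down to single pairs.

The tree has depth $O(\log m)$. Its number of leaves is at most $\sum_I\sum_J(|I|+|J|)=O(n\sqrt m)$.

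*The count.* We claim that each edge $e$ is active in $O(\sqrt m\log m)$ nodes. Stage 1 has only $O(\sqrt m)$ nodes. There are at most two slabs on which $\chi_e$ is non-constant. Below each of them, stages 2 and 3 have $O(\sqrt m)$ nodes, and stage 4 consists of $O(\sqrt m)$ subtrees. In such a subtree, $e$ is active only in the $O(\log m)$ nodes whose range contains a switch of $e$. Below each of the other $O(\sqrt m)$ slabs, $e$ is active only in nodes whose column range contains a switch of $e$. There are at most two of these at each depth. This proves the claim.

It follows that $\sum_Pb(P)=O(b\sqrt m\log m)$. Summing (3) over the tree gives the bound on the number of pieces.

For the computation, find the active edges from the root down, and then the functions $F_P$ with their minimizing pairs from the leaves up. A node takes $O(\log m)$ operations per active edge, plus a number proportional to $N(P_1)+N(P_2)$. By the claim, the first terms add up to $O(m^{3/2}\log^2m)$. By (3), the values $N(P)$ at any one depth add up to $O(m^{3/2}\log m)$, so the second terms obey the same bound. $\square$

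These lemmas combine to give the upper bound.

**Theorem 1.** *Under linear costs and integer data bounded by $C$, the budget curve of the downgrading MMST problem has $O(m^{3/2}\log(mC))$ linear pieces.*

**Proof.** Consider a phase with $b$ thresholds in its interior, and let $U$ have $N$ pieces there after subdivision at the thresholds. For each piece, choose a cut that is minimum on all of it. By Lemmas 2 and 3 and linearity of expectation, some order displays the chosen cut for at least $N/70$ pieces. On these pieces, the function $F$ of that order equals $U$.

Any two of these pieces are separated by a threshold or, by concavity, have different slopes. They therefore lie in different pieces of $F$, and Lemma 4 gives $N=O(\sqrt m\,(n+b\log m))$. There are $2m$ thresholds and $O(\log(mC))$ phases, so the total is $O(n\sqrt m\log(mC)+m^{3/2}\log m)$. Since $n\le m+1$, the theorem follows from Lemma 1. $\square$

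**Theorem 2.** *Under the same assumptions, a Monte Carlo algorithm computes the budget curve, with an implicit optimal cut for each piece, in $O(m^{3/2}\log^4(mC))$ arithmetic operations. Its error probability is at most $1/(mC)$.*

**Proof.** Find $\underline\nu$ and $\bar\nu$ by [5]. For single minimum cuts we use Karger's $O(m\log^3n)$ time Monte Carlo algorithm [11], repeated $O(\log(mC))$ times. One minimum cut, at the midpoint, settles the first interval of Lemma 2.

Suppose that the left end $y$ of a phase is known. Compute $u=U(y+)$ and draw $\Theta(\log(mC))$ independent orders by Lemma 3. Apply Lemma 4 to each of them on $(y,\bar\nu]$. Merge the results in pairs to obtain their minimum $F^*$. All the functions are concave between thresholds, so merging does not increase the total number of pieces. The phase takes $O(m^{3/2}\log^3(mC))$ operations.

Always $F^*\ge U$. If the chosen cut of every piece of the phase is displayed by one of the orders, then $F^*=U$ on the phase. Its right end is then $\max\{\nu\le\bar\nu:F^*(\nu)\le6u/5\}$. By Theorem 1 and the union bound, suitable constants make the total error probability at most $1/(mC)$. Each cut is stored as a pointer to an order and a pair $(i,j)$. $\square$

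## 3. A lower bound under polynomially bounded data

It is convenient to describe examples by multigraphs whose capacities depend on a parameter $z\ge0$. Call a capacity *elementary* if it is a positive constant or has the form $c(z-z_0)^+$ with $c>0$ and $z_0\ge0$. A nonnegative, non-decreasing, convex piecewise linear function is a sum of elementary ones. It can therefore be represented by parallel edges.

**Lemma 5.** *Let $\Gamma$ be a connected multigraph with $m'$ edges and elementary capacities whose parameters are integers at most $L$. Let $z_1<\dots<z_t$ be integers in $[0,L]$, called test points, at each of which the minimum cut is unique and has positive capacity. Suppose that the minimum cuts at $z_l$ and $z_{l+1}$ differ for at least $N$ values of $l$. Then some instance of (1), on a simple graph with $2m'$ edges and with $C=(m'L)^{O(1)}$, has a budget curve with at least $N-m'$ pieces.*

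**Proof.** Let $W=m'L^2+1$. Give an edge of constant capacity $a$ the weight $0$ and the price $a$. Give an edge of capacity $c(z-z_0)^+$ the weight $W+z_0$ and the price $Wc$. All upper limits are $W+L$.

At level $W+z$ with $0\le z\le L$, the capacity of a cut is $W$ times its capacity in $\Gamma$, plus a term between $0$ and $m'L^2<W$. The capacities in $\Gamma$ are integers at the test points, so the unique minimum cuts there are preserved.

To make the graph simple, subdivide each edge. One half keeps the data of the edge. The other has weight $0$, upper limit $W+L$, and a price one larger than the sum of all the old prices. At levels in $(0,W+L]$ no minimum cut contains a half of the second kind, so $U$ is unchanged. The levels $W+z_l$ lie in $(\underline\nu,\bar\nu]$, since $U$ is positive there and $\bar\nu=W+L$.

For at least $N-m'$ of the given values of $l$, the interval $[W+z_l,W+z_{l+1}]$ has no threshold in its interior. All cut capacities are affine on it. If $U$ were affine too, a minimum cut at an interior point would be minimum at both ends, contrary to the hypothesis. So each of these intervals has a breakpoint of $U$ in its interior. $\square$

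Our first example consists of two paths with common ends. The edges of the second path become cheap one at a time. While one of them is cheap, the minimum cut sweeps through all edges of the first path. A whole pass of $k$ sweeps can be run again in reverse by adding only $O(k)$ edges.

**Theorem 3.** *For infinitely many $m$ there is an instance of (1), on a simple graph with $m$ edges and with $C=m^{O(1)}$, whose budget curve has $\Omega(m^{3/2})$ pieces.*

**Proof.** Fix $k\ge1$ and put $H=21k^2$. For $0\le z\le4k^3$, let $\theta=\theta(z)$ be the distance from $z$ to the nearest multiple of $8k^2$. Thus $\theta$ passes through $[0,4k^2]$ exactly $k$ times, alternately upwards and downwards. Define
$$Z=4kH+3H\sum_{p=0}^{k-1}(z-4k^2p)^+,$$
$$\rho_i=i^2+(2\theta-4k^2)\,i,\qquad\gamma_j=H\big(|\theta-4kj|-2k\big)\qquad(0\le i,j\le k).$$

Take two paths $x_0x_1\dots x_{k+1}$ and $y_0y_1\dots y_{k+1}$ with $x_0=y_0$ and $x_{k+1}=y_{k+1}$. Together they form a cycle through all vertices. The edge $x_ix_{i+1}$ has capacity $Z+\rho_i$, and the edge $y_jy_{j+1}$ has capacity $Z+\gamma_j$. For all $1\le a,b\le k$, add a chord $x_ay_b$ of constant capacity $4k$.

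The functions $\rho_i$ and $\gamma_j$ are continuous and piecewise linear in $z$, with integer breakpoints and integer slopes in $[-H,H]$. Their slopes decrease only at multiples of $4k^2$, where the slope of $Z$ increases by $3H$. So every cycle capacity is convex and increasing. Also $|\rho_i|\le5k^3$ and $\gamma_j\ge-2kH$, so every cycle capacity is at least $Z-2kH\ge Z/2$. Each is a sum of at most $2k+1$ elementary capacities. We obtain a multigraph $\Gamma$ with $\Theta(k^2)$ edges and integer parameters of size $O(k^4)$.

The test points are the values of $z$ at which $\theta=4kj-h$ for integers $1\le j\le k$ and $0\le h\le k$. At such a point,
$$\gamma_j\le-21k^3,\qquad\gamma_{j'}\ge21k^3\quad(j'\ne j).$$

The cut whose cycle edges are $x_ix_{i+1}$ and $y_jy_{j+1}$ contains $i(k-j)+j(k-i)$ chords. Its capacity is therefore
$$2Z+\gamma_j+\rho_i+4k(ki+kj-2ij)=2Z+\gamma_j+4k^2j+i^2-2hi .\tag{4}$$
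The unique minimum of (4) over $i$ is at $i=h$. All chords together have capacity $4k^3$, so this minimum is at most $2Z+\gamma_j+9k^3\le2Z-12k^3$.

Every cut is determined by its cycle edges and has a positive even number of them. The cuts not covered by (4) are all more expensive:

- A cut with two cycle edges, neither of them $y_jy_{j+1}$, has capacity at least $2Z-10k^3$.
- A cut whose two cycle edges are $y_jy_{j+1}$ and $y_{j'}y_{j'+1}$ has capacity at least $2Z+\gamma_j+21k^3$.
- A cut with at least four cycle edges has capacity at least $2Z$.

Hence the minimum cut is unique and contains $x_hx_{h+1}$ and $y_jy_{j+1}$. In each of the $k$ passes, and for each of the $k$ values of $j$, it changes $k$ times between consecutive test points. Lemma 5 with $N=k^3$ completes the proof. $\square$

Theorems 1 and 3 give the following.

**Corollary 1.** *Let $c$ be a sufficiently large constant. For linear costs and integer data with $C\le m^c$, the largest number of pieces of a budget curve on a graph with at most $m$ edges is $\Omega(m^{3/2})$ and $O(m^{3/2}\log m)$. For such data, the algorithm of Theorem 2 is worst-case optimal, up to a factor $O(\log^4m)$, among algorithms that list the pieces.*

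**Remark 1.** In the upgrading problem with linear costs and zero lower limits, reaching level $\nu\ge0$ costs the weight of a min-sum spanning tree for the values $c_e(w_e-\nu)^+$ [6]. Taking positive parts preserves order, so a tree that is optimal for the affine values $c_e(w_e-\nu)$ is optimal here too. For affine values the optimal tree changes $O(mn^{1/3})$ times [7]. Each edge adds at most one further breakpoint, at $w_e$. The upgrading curve thus has $O(m^{4/3})$ pieces for arbitrary real data. The larger count in Theorem 3 is not caused by the upper limits, since none is reached at the breakpoints counted there.

## 4. A lower bound under unrestricted data

One might expect the dependence on $C$ in Theorem 1 to be an artifact of the proof. In this section we show that it is not.

When the minimum cut value passes through many scales, an edge of constant capacity is at first too expensive to cut and later negligible. Placed in series with a rapidly growing edge, it ties two vertices together for a prescribed period and then releases them. We use such ties to start $d^3$ sweeps of one path by combining only $O(d)$ control vertices in different ways.

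**Theorem 4.** *For infinitely many $m$ there is an instance of (1), on a simple graph with $m$ edges and with $C=2^{O(m)}$, whose budget curve has $\Omega(m^{5/3})$ pieces.*

**Proof.** Fix $d\ge1$, and put $k=d^2$, $\beta=128$ and $X=\beta^d$.

*The path and the control vertices.* Take a path $x_0x_1\dots x_{k+1}$ and $4d-1$ control vertices. Each control vertex $y$ is joined to each of $x_1,\dots,x_k$ by a chord of capacity $\kappa_y(z)$. There are $d$ *positive* control vertices, with capacities $X^qz$ for $1\le q\le d$. The others are *negative*. Their capacities are the constants $2kX^l$ for $2\le l\le2d$ and $k\beta^p$ for $1\le p\le d$.

Let $\kappa_+$ and $\kappa_-$ be the sums of $\kappa_y$ over the positive and the negative vertices. For $0\le i\le k$, the edge $x_ix_{i+1}$ has capacity $Z+\rho_i$, where
$$\rho_i=i^2+i\kappa_-+(k-i)\kappa_+$$
and $Z$ is defined below.

Consider a cut whose only path edge is $x_ix_{i+1}$. Say that a positive vertex is *on* if it lies on the side of $x_0$, and that a negative vertex is *on* if it lies on the side of $x_{k+1}$. If all control vertices are off, the chords contribute $i\kappa_++(k-i)\kappa_-$. Turning on a positive vertex $y$ adds $(k-2i)\kappa_y$, and turning on a negative vertex $y$ subtracts $(k-2i)\kappa_y$. So the path edge and the chords together contribute
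$$Z+k(\kappa_++\kappa_-)+i^2+(k-2i)g,\tag{5}$$
where $g$ is the signed sum of $\kappa_y$ over the vertices that are on.

*The rounds.* There is one round for each triple $(r,q,p)\in\{1,\dots,d\}^3$. In this round, exactly the three vertices with capacities $X^qz$, $2kX^{q+r}$ and $k\beta^p$ are to be on. With $t_r=2kX^r$, this gives
$$g=X^q(z-t_r)-k\beta^p.$$
The test points of the round are
$$z=t_r+(k\beta^p+h)X^{-q},\qquad h=0,\dots,k.$$
At such a point $g=h$, so (5) has its unique minimum at $i=h$. Moreover,
$$k\beta^{p-dq}\le z-t_r\le2k\beta^{p-dq}\le2k .\tag{6}$$

The exponents $p-dq$ are the $d^2$ distinct integers from $1-d^2$ to $0$, and $t_{r+1}>t_r+2k$. Hence the rounds occupy disjoint intervals. Number them $\sigma=1,\dots,d^3$ from left to right. All test points are positive multiples of $X^{-d}$ and are at most $4kX^d$.

*The scales.* Let $\Delta$ be the sum of all $\rho_i$ and all chord capacities at $z=4kX^d$. Define
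$$Z(z)=\sum_{r=1}^dZ_r\,(z-t_r)^+,\qquad Z_r=4\Delta\beta^{3d^2r}.$$
For the round $\sigma$ with triple $(r,q,p)$, put $a_\sigma=kZ_r\beta^{p-dq}$.

At a test point of this round, the $r$th term of $Z$ lies in $[a_\sigma,2a_\sigma]$ by (6), and the later terms vanish. The earlier terms add up to at most
$$2Z_r\beta^{-3d^2}\cdot4k\beta^{d^2}\le kZ_r\beta^{1-d^2}\le a_\sigma .$$
Together with the definition of $a_\sigma$, this gives
$$a_\sigma\le Z\le3a_\sigma\ \text{ in round }\sigma,\qquad a_{\sigma+1}\ge\beta a_\sigma,\qquad a_1\ge4\Delta .\tag{7}$$

*The ties.* Each round prescribes, for every control vertex $y$, the end $x_0$ or $x_{k+1}$ on whose side it should lie. A *run* of $y$ is a maximal sequence of consecutive rounds with the same prescribed end. At most six vertices change sides between consecutive rounds. So at most six runs finish in any round other than the last, and there are $O(d^3)$ runs in all.

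For each run of $y$, add a new vertex $v$ and two *tie edges*:

- an edge $yv$ of constant capacity $5a_{\sigma'}$, where $\sigma'$ is the last round of the run;
- an edge from $v$ to the prescribed end, of capacity $5a_{d^3}X^d(z-z_0)^+$, where $z_0$ is the last test point before the run, or $0$ if there is none.

The second edge has capacity $0$ at the test points before the run. It has capacity at least $5a_{d^3}$ at all other test points.

*The minimum cuts.* Fix the test point with index $h$ in round $\sigma$. Call the following tie edges *firm*: both edges of each current run, the first edge of each future run, and the second edge of each finished run. Every firm edge has capacity at least $5a_\sigma$. By (7), the other tie edges have total capacity at most
$$30\sum_{\sigma'<\sigma}a_{\sigma'}\le\frac{30}{127}\,a_\sigma<\frac{a_\sigma}4 .$$

The firm edges connect every vertex outside the path to exactly one of $x_0$ and $x_{k+1}$. They connect every control vertex to its prescribed end. A cut without firm edges is therefore determined by its path edges, and it has at least one.

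For each $i$ there is such a cut whose only path edge is $x_ix_{i+1}$. Its capacity is at most $Z+\Delta+a_\sigma/4\le Z+a_\sigma/2$. By (7), this is less than both $2Z$ and $5a_\sigma$. So a minimum cut has no firm edge and exactly one path edge. The tie edges in such a cut do not depend on $i$. By (5), the minimum cut is unique and has $i=h$.

*The count.* The minimum cut changes $k$ times in each of the $d^3$ rounds, which makes $d^5$ changes. Each path capacity is a sum of at most $d+2$ elementary capacities. There are $k(4d-1)$ chords and $O(d^3)$ tie edges. The multigraph thus has $\Theta(d^3)$ edges.

Finally, use $X^dz$ as the parameter and multiply all capacities by $X^d$. The test points and all parameters become integers of size $2^{O(d^3)}$. Lemma 5 with $N=d^5$ completes the proof. $\square$

## 5. Conclusion

We have studied the optimal value of the downgrading MMST problem under linear costs as a function of the budget. For polynomially bounded integer data, its worst-case number of pieces is $m^{3/2}$ up to one logarithmic factor. A Monte Carlo algorithm computes the whole curve within polylogarithmic factors of this bound. For unrestricted data the number of pieces can be of order at least $m^{5/3}$. Both lower bounds exceed the $O(m^{4/3})$ bound for upgrading with zero lower limits. We have not determined whether the logarithmic factor in Corollary 1 is needed, or whether $5/3$ is the exact exponent for unrestricted data.
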